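# A Dichotomy for the Stability of Optimal Points of Convex Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let a Banach space be ordered by a closed convex pointed cone. We prove that the minimal sets of all bounded closed convex sets can be approximated from data with a known Hausdorff error, in the sense of convergence of distance functions, if and only if the cone has a weakly compact base. In that case an explicit family of improvement sets gives both the upper and the lower convergence. For every other cone the minimal set need not even be Borel measurable: in a convex problem with one real parameter, the parameters for which a given ball contains a minimal point can form any analytic set. In a nonreflexive Banach lattice they can form any $\mathbf\Sigma^1_2$ set. If the lattice norm is also order continuous, this holds for every improvement set contained in the positive cone. Consequently, in $\ell^1$, $L^1[0,1]$ and $c_0$, the Lebesgue measurability of the optimal sets of all such problems is independent of ZFC.

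*Keywords:* Vector optimization, improvement sets, stability of optimal points, weakly compact base, analytic sets.

*2020 Mathematics Subject Classification:* 90C29, 90C31, 49K40, 46B40, 03E15.

## 1. Introduction

Improvement sets, introduced in [8] and developed in [11], allow exact and approximate optimality to be treated together. Oppezzi and Rossi [21, 22, 23] studied the behaviour of the corresponding optimal points along converging sequences of sets and of functions. In [23] they obtain the lower convergence of exact optimal points in reflexive spaces, assuming that the criterion is "w-closely supported". They also show, in Remark 5.21(a), that convergence of epigraphs does not imply the upper convergence. Earlier sufficient conditions for lower convergence, which restrict either the cone or the limit set, are in [3, 16, 19].

The assumption of [23] excludes the positive cones of $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$, and reflexivity excludes $p=1$. One may hope to cover these spaces by a stronger convergence of the data. One may also accept that the problem is unstable and regularize it, using a criterion adapted to the accuracy of the data. For finitely many objectives the second idea goes back to Molodtsov [20] and Dubov [9]. An example of instability rules out neither possibility.

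This paper determines the cones for which these remedies can work. If the cone has a weakly compact base, which in a reflexive space is exactly the assumption of [23], one explicit family of improvement sets gives two-sided convergence. If it has none, we construct a bounded closed convex subset of $\mathbb R\times Y$ whose sections have minimal sets that depend on the parameter in a non-Borel way. It follows that no approximation method converges, whatever operations it uses. It also follows that no complete separable metric, stronger than Kuratowski–Painlevé convergence, restores lower stability. This alternative holds for every closed convex pointed cone in every Banach space (Theorem 5.1 and Corollary 5.3).

For separable Banach lattices we determine the complexity of the minimal sets. The parameters for which they meet a given open set form:

- an open set, in finite dimension;
- an arbitrary analytic set, in the reflexive infinite dimensional case;
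- an arbitrary $\mathbf\Sigma^1_2$ set, in the nonreflexive case.

In $\ell^1$, $L^1[0,1]$ and $c_0$ every $\mathbf\Sigma^1_2$ set occurs for every improvement set contained in the positive cone. Thus passing to approximate optimal points does not help there.

The positive result combines the idea of regularization with the dilating cone argument of Borwein and Zhuang [4]. The negative results are the main contribution. The link between regularizability and descriptive set theory is due to Vinokurov [25]. Projective sets arising from extreme points of convex sets were studied by Jayne and Rogers [12] and Kaufman [14], and the complexity of order convergence in Banach lattices is studied in [2]. Here the cone is given and arbitrary, so the examples have to be built from its own geometry.

Section 2 contains the definitions. Section 3 treats cones with a weakly compact base. Section 4 constructs convex problems with prescribed optimal points. The main theorems and their consequences are in Section 5.

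## 2. Preliminaries and definitions

Throughout, $Y$ is a real Banach space with closed unit ball $\mathbb B$, and $C\ne\{0\}$ is a closed convex cone with $C\cap(-C)=\{0\}$. We write $x\le y$ if $y-x\in C$, and $C^*$ is the dual cone. The Hausdorff distance is denoted by $h$, and $d(y,\emptyset)=\infty$. Upper and lower limits of sets are taken in the Kuratowski–Painlevé sense for the norm topology. For the theorems of Eberlein–Šmulian, Krein, Milman, James and Ekeland we refer to [10].

**Definition 2.1.** (see [8, 11, 23]) A nonempty set $E\subset Y$ is an *improvement set* if $E+C=E$ and $0\notin E$. The set of *$E$-optimal points* of $A\subseteq Y$ is
$$O^E(A)=\{a\in A:(a-E)\cap A=\emptyset\}.$$
We put $\operatorname{Min}A=O^{C\setminus\{0\}}(A)$. The set $E$ is *w-closely supported* if, for each $\varepsilon>0$, the origin is not in the weak closure of $\{e\in E:\|e\|\ge\varepsilon\}$.

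A *base* of $C$ is a convex set $B\subset C$ such that each $c\in C\setminus\{0\}$ is uniquely of the form $\lambda b$ with $\lambda>0$, $b\in B$.

**Definition 2.2.** A *convex family* is a bounded closed convex set $\mathcal A\subset\mathbb R\times Y$ whose sections $A_t=\{y:(t,y)\in\mathcal A\}$ are nonempty for $t\in[-1,2]$. Its *hitting sets* for $E$ are the sets
$$\{t\in[0,1]:O^E(A_t)\cap U\ne\emptyset\},\qquad U\subseteq Y\text{ open}.$$
The family *realizes* $S\subseteq[0,1]$ for $E$ if
$$d(0,O^E(A_t))\le1\quad(t\in S),\qquad d(0,O^E(A_t))\ge2\quad(t\in[0,1]\setminus S).$$
In this case $S$ is a hitting set. When $E$ is not mentioned, $E=C\setminus\{0\}$.

**Remark 2.3.** Convexity of the graph is the usual assumption in parametric convex vector optimization [24]. It implies
$$h(A_s,A_t)\le L|s-t|\qquad(s,t\in[0,1]),\tag{1}$$
where $L$ is the diameter of $\bigcup_tA_t$. Indeed, one passes from a point of $A_t$ to a point of $A_s$ by a convex combination with a point of $A_{-1}$ or $A_2$, the latter having weight at most $|s-t|$.

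**Definition 2.4.** An *approximation method* is any rule that assigns a set $M(\delta,A')\subseteq Y$ to each sufficiently small $\delta>0$ and each nonempty bounded closed convex set $A'$. It is *convergent* if
$$d(y,M(\delta_n,A_n))\to d(y,\operatorname{Min}A)\qquad\forall y\in Y\tag{2}$$
whenever $A_n,A$ are such sets and $h(A_n,A)<\delta_n\to0$. No regularity of $M$ is required.

We use the following facts from [15, §§14, 15, 25, 36, 37].

- A set $N\subseteq[0,1]^d$ is *analytic* if it is the projection of a closed subset of $[0,1]^d\times\mathbb N^{\mathbb N}$. Equivalently,
$$N=\bigcup_{\beta\in\mathbb N^{\mathbb N}}\ \bigcap_{k\ge0}F_{\beta|k},\tag{3}$$
where the sets $F_\sigma\subseteq[0,1]^d$ are closed and indexed by the finite sequences $\sigma\in\mathbb N^{<\mathbb N}$. Some analytic subsets of $[0,1]$ are not Borel.
- Complements of analytic sets are *coanalytic*. Projections of coanalytic subsets of products of Polish spaces are $\mathbf\Sigma^1_2$. Each $\mathbf\Sigma^1_2$ subset of $[0,1]$ is the projection of a coanalytic subset of $[0,1]^2$.
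- A continuous injection between Polish spaces maps Borel sets to Borel sets (Lusin–Souslin).
- A coanalytic subset of $[0,1]^2$ contains a coanalytic graph of a function with the same projection on the first axis (Kondô).

The next two lemmas are known in substance; see [6, 7] and the references there.

**Lemma 2.5.** *The following are equivalent:*

(i) *$C$ has a weakly compact base;*

(ii) *$C\cap\mathbb B$ is weakly compact, and some $p\in Y^*$ satisfies $p(c)\ge\|c\|$ on $C$;*

(iii) *$C\cap\mathbb B$ is weakly compact, and $C$ contains no weakly null sequence of unit vectors.*

*If $Y$ is reflexive, they hold if and only if $C\setminus\{0\}$ is w-closely supported.*

**Proof.** A weakly compact base $B$ is bounded and can be strictly separated from $0$. This gives $p$, and $C\cap\mathbb B\subseteq[0,\lambda]B$ for some $\lambda$. Conversely, under (ii) the set $\{c\in C:p(c)=1\}$ is a weakly compact base. Clearly (ii) implies (iii).

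Assume (iii), and let $T$ be the weak closure of the set of unit vectors of $C$. Weak closures of relatively weakly compact sets are sequential, so $0\notin T$. Since $0$ is an extreme point of $C$, Milman's theorem gives $0\notin\overline{\operatorname{co}}\,T$. Separation yields (ii).

Finally, (ii) implies that $C\setminus\{0\}$ is w-closely supported, and in a reflexive space this property implies (iii). □

**Definition 2.6.** An *$\ell_+$-sequence* is a bounded basic sequence $(c_n)$ such that $g(c_n)=1$ for some $g\in Y^*$ and all $n$. For $a\in\ell^1_+$ we write $Ja=\sum_na_nc_n$.

**Lemma 2.7.**

(a) *A bounded sequence without weakly convergent subsequences has a subsequence which, after multiplication by bounded positive scalars, is an $\ell_+$-sequence.*

(b) *If $(c_n)$ is an $\ell_+$-sequence, $a^j\in\ell^1_+$ and $(Ja^j)$ converges in norm, then $(a^j)$ converges in $\ell^1$.*

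**Proof.** (a) There is a basic subsequence $(u_n)$, by [1, Theorem 1.5.6]. It is not weakly null, so we may assume that $g(u_n)\ge1$ for some $g\in Y^*$. Take $c_n=u_n/g(u_n)$.

(b) The limit has an expansion $y=\sum a_nc_n$ with $a_n=\lim_ja^j_n\ge0$. Moreover $\sum_na_n=g(y)=\lim_j\sum_na_n^j$. For nonnegative sequences, coordinatewise convergence and convergence of the sums imply convergence in $\ell^1$. □

## 3. Convergence of E-optimal points for cones with a weakly compact base

In this section $C$ has a weakly compact base, $p$ is as in Lemma 2.5(ii), and $B=\{c\in C:p(c)=1\}$. For $0<\delta<1/(4\|p\|^2)$ put
$$E_\delta=\{c\in C:p(c)\ge\sqrt\delta\}+2\delta\,\mathbb B.\tag{4}$$
Since $p>0$ on $E_\delta$, this is an improvement set.

**Lemma 3.1.** *Let $A\ne\emptyset$ be such that $H=A+C$ is weakly closed and $\inf_Ap>-\infty$.*

(a) *For each $x\in H$ there is $m\in\operatorname{Min}A$ with $m\le x$.*

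(b) *Arbitrarily close to each $a\in\operatorname{Min}A$ there is $m\in H$ such that, for some $\kappa>0$,*
$$d(m-c,H)\ge\kappa\,p(c)\qquad\forall c\in C.\tag{5}$$

**Proof.** Note that $\operatorname{Min}H=\operatorname{Min}A$. The set $H\cap(x-C)$ is weakly compact, and a minimizer of $p$ on it proves (a).

For (b) we follow [4]. For $0<\kappa\le1/(2\|p\|)$ let $C_\kappa$ be the cone generated by $B+\kappa\mathbb B$. It is closed and convex, and $\|e\|\le4p(e)$ on it. Ekeland's principle, applied to $p$ on $H\cap(a-C_\kappa)$, gives a point $m_\kappa$ of this set such that $p(x)>p(m_\kappa)-\|x-m_\kappa\|/4$ at all its other points. Hence
$$H\cap(m_\kappa-C_\kappa)=\{m_\kappa\}.$$

Write $a-m_\kappa=\lambda_\kappa(b_\kappa+\kappa u_\kappa)$ with $\lambda_\kappa\ge0$, $b_\kappa\in B$, $u_\kappa\in\mathbb B$. Then $\lambda_\kappa\le2(p(a)-\inf_Ap)$. If $\lambda_\kappa\to\lambda>0$ along a sequence $\kappa\to0$, weak compactness gives $b\in B$ with $a-\lambda b\in H$, which is impossible. Thus $m_\kappa\to a$.

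If (5) failed for $m_\kappa$, we would have $m_\kappa-c=x+u$ with $x\in H$ and $\|u\|<\kappa p(c)$. Then $m_\kappa-x\in C_\kappa\setminus\{0\}$, a contradiction. □

**Proposition 3.2.** *Let $A$ be as in Lemma 3.1, and let $A_n\subseteq Y$ be nonempty sets with $h(A_n+C,A+C)<\delta_n\to0$. Put $O_n=O^{E_{\delta_n}}(A_n)$. Then*
$$O_n\subseteq\operatorname{Min}A+(\sqrt{\delta_n}+\delta_n)\mathbb B,\qquad \operatorname{Min}A\subseteq\liminf O_n.\tag{6}$$
*Hence $O_n$ converges to $\operatorname{cl}\operatorname{Min}A$, and $d(y,O_n)\to d(y,\operatorname{Min}A)$ for every $y$. If each $A_n$ also satisfies the assumptions of Lemma 3.1, then $\operatorname{Min}A\subseteq\liminf\operatorname{Min}A_n$.*

**Proof.** Write $\delta=\delta_n$ and let $y\in O_n$. By Lemma 3.1(a) and the bound on the Hausdorff distance,
$$y=m+c+u,\qquad m=y'+c'+u',$$
with $m\in\operatorname{Min}A$, $y'\in A_n$, $c,c'\in C$ and $u,u'\in\delta\mathbb B$. Since $y-y'\notin E_\delta$, we have $\|c\|\le p(c+c')<\sqrt\delta$. This proves the first inclusion.

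Now let $m,\kappa$ be as in Lemma 3.1(b), and let $\delta<\kappa^2/16$. There exists $y\in A_n$ such that
$$m=y+c+u\quad\text{for some }c\in C,\ u\in\delta\mathbb B.\tag{7}$$
For every such $y$ we have $d(m-c,H)\le2\delta$. By (5), $\|y-m\|\le\delta+2\delta/\kappa$.

Suppose that $y-y'=c'+u'$ with $y'\in A_n$, $c'\in C$, $p(c')\ge\sqrt\delta$ and $\|u'\|\le2\delta$. Then $d(m-c-c',H)\le4\delta$, so $\kappa\sqrt\delta\le4\delta$, contrary to the choice of $\delta$. Thus $y\in O_n$, and the second inclusion follows from Lemma 3.1(b).

For the last assertion, replace $y$ by a point of $\operatorname{Min}A_n$ below it. This point still satisfies (7). □

**Corollary 3.3.** *Let $D,D_n$ be nonempty subsets of a normed space $X$, and let $f:D\to Y$, $f_n:D_n\to Y$. Assume that $f(D)+C$ is weakly closed, that $p\circ f$ is bounded below, and that $h(\operatorname{epi}f_n,\operatorname{epi}f)<\delta_n\to0$ for the maximum norm of $X\times Y$. Then $O^{E_{\delta_n}}(f_n(D_n))$ converges to $\operatorname{cl}\operatorname{Min}f(D)$.*

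**Proof.** The set $f(D)+C$ is the projection of $\operatorname{epi}f=\{(x,y)\in D\times Y:f(x)\le y\}$ on $Y$, and likewise for $f_n$. Apply Proposition 3.2. □

## 4. Convex families with prescribed optimal points

The first lemma removes from a large ball all the minimal points at which a given concave function is positive.

**Lemma 4.1.** *Let $\mathcal K\subset\mathbb R\times Y$ be bounded and convex, with sections $K_t$, and let $\theta:\mathcal K\to[0,\infty[$ be concave. Let $(d_n)$ be a basic sequence in $C$ with $\inf\|d_n\|>0$, and let $R>0$. Put*
$$\mathcal A=\Big\{(t,k-\xi):(t,k)\in\mathcal K,\ \ \xi=\sum_na_nd_n,\ \ 0\le a_n\le\theta(t,k),\ \ \|\xi\|\le R\Big\},\tag{8}$$
*where the series converges in norm. Then $\mathcal A$ is bounded and convex, it contains $\mathcal K$, and the following hold.*

(a) *If $k-\xi$ is as in (8) and belongs to $\operatorname{Min}A_t$, then either $\|\xi\|=R$, or $\theta(t,k)=0$, $\xi=0$ and $k\in\operatorname{Min}K_t$.*

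(b) *Let $y\in\operatorname{Min}K_t$. If some $q\in C^*$ satisfies $\sum_nq(d_n)\le\frac12$ and $\theta(t,k)\le q(k-y)$ for all $k\in K_t$, then $y\in\operatorname{Min}A_t$.*

**Proof.** Convexity follows from the concavity of $\theta$.

(a) Suppose that $\theta(t,k)>0$ and $\|\xi\|<R$. Since $a_n\to0$, some $a_n$ can be slightly increased without violating (8). So $k-\xi$ is not minimal. If $\theta(t,k)=0$, then $\xi=0$, and we use $K_t\subseteq A_t$.

(b) If $k-\xi\le y$, then
$$\theta(t,k)\le q(k-y)\le q(\xi)\le\tfrac12\theta(t,k).$$
Hence $\theta(t,k)=0$, $\xi=0$ and $k=y$. □

We first consider cones that contain a weakly null sequence of unit vectors.

**Definition 4.2.** A *contact pair* $(q,c)$ consists of $q\in C^*\setminus\{0\}$ and a unit vector $c\in C$ with $q(c)=0$, such that there are arbitrarily small $w\in\ker q$ with $c+w\notin C$.

**Lemma 4.3.** *Let $(d_n)$ be a weakly null sequence of unit vectors of $C$, and let $r\in C^*\setminus\{0\}$. For large $n$ there are contact pairs $(q_n,c_n)$ with $\|q_n-r\|\to0$ and $\|c_n-d_n\|\to0$.*

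**Proof.** Put $\varepsilon_n=r(d_n)+1/n$, so that $\varepsilon_n\to0$. The functional $-r$ is an $\varepsilon_n$-subgradient at $d_n$ of the indicator function of $C$. The Brøndsted–Rockafellar theorem [5] gives $c'_n\in C$ and $q_n\in C^*$ with
$$q_n(c'_n)=0,\qquad\|c'_n-d_n\|\le\sqrt{\varepsilon_n},\qquad\|q_n-r\|\le\sqrt{\varepsilon_n}.$$

Since $C$ is pointed and $Y$ is infinite dimensional, there is $w\in\ker r\setminus C$. Take $u$ with $r(u)=1$ and, for large $n$, put $w_n=w-q_n(w)u/q_n(u)$. Then $w_n\in\ker q_n$ and $w_n\to w$. Let
$$\lambda_n=\sup\{\lambda\ge0:c'_n+\lambda w_n\in C\}.$$
For fixed $\lambda>0$ we have $c'_n+\lambda w_n\rightharpoonup\lambda w\notin C$. As $C$ is convex and weakly closed, $\lambda_n\le\lambda$ for large $n$. Thus $\lambda_n\to0$. The normalization $c_n$ of $c'_n+\lambda_nw_n$ has the required properties. □

Let $\Delta=\{0,1\}^{\mathbb N}$. For $\alpha\in\Delta$, let $\alpha^k$ be obtained by keeping the first $k$ entries of $\alpha$ and replacing the others by zeros. Put $Q_k=\{\alpha^k:\alpha\in\Delta\}$ and $Q=\bigcup_kQ_k$. The zero sequence is denoted by $\mathbf 0$.

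**Lemma 4.4.** *Suppose that $C$ contains a weakly null sequence $(d_n)$ of unit vectors. There exist $v\in Y$, norm continuous maps $\alpha\mapsto x_\alpha\in Y$ and $\alpha\mapsto q_\alpha\in C^*$ on $\Delta$, unit vectors $c_\alpha\in C$ for $\alpha\in Q$, and a weakly compact convex set $K\subseteq\frac98\mathbb B$, such that:*

(i) *$\|v\|\le\frac18$, $\|x_\alpha\|\le\frac18$, $x_{\mathbf 0}=0$ and $q_\alpha(v)=1$;*

(ii) *the set of minimizers of $q_\alpha$ on $K$ is $\{x_\alpha\}$ if $\alpha\notin Q$, and the segment $[x_\alpha,x_\alpha-c_\alpha]$ if $\alpha\in Q$.*

**Proof.** Lemma 4.3 provides a contact pair $(q_{\mathbf 0},c_{\mathbf 0})$. After multiplying $q_{\mathbf 0}$ by a large constant, choose $v$ with $\|v\|\le\frac18$ and $q_{\mathbf 0}(v)=1$. Put $x_{\mathbf 0}=0$.

Call a finite system of triples $(x_i,q_i,c_i)$ *admissible* if each $(q_i,c_i)$ is a contact pair, $q_i(v)=1$, and
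$$q_i(x_j-c_j-x_i)>0\qquad(i\ne j).\tag{9}$$
Since $q_i(c_j)\ge0$, this also gives $q_i(x_j-x_i)>0$.

*Step 1: adding one triple.* Fix an index $i$ of an admissible system. We claim that a triple $(x',q',c')$ can be added so that the system remains admissible, $(x',q')$ is arbitrarily close to $(x_i,q_i)$, and $c'$ is arbitrarily close to some $d_n$ with $n$ arbitrarily large.

Take a small $w\in\ker q_i$ with $c_i+w\notin C$. By separation there is $r_1\in C^*$ with $r_1(c_i+w)<0$. For small $\lambda>0$, the functional
$$r=\frac{q_i+\lambda r_1}{1+\lambda r_1(v)}\in C^*$$
is close to $q_i$ and satisfies $r(v)=1$ and $r(c_i+w)<0$. Choose a small $\mu>0$ with $r(c_i+w+\mu v)<0$, and put $x'=x_i+w+\mu v$. Then
$$r(x_j-c_j-x')>0,\qquad q_j(x'-x_j)>0\tag{10}$$
hold for $j=i$ by construction. For $j\ne i$ they follow from (9) if $w,\lambda,\mu$ are small enough.

Apply Lemma 4.3 to $r$, and rescale the resulting functionals so that they equal $1$ at $v$. These functionals converge to $r$ in norm, and the corresponding unit vectors converge weakly to $0$. By (10), every sufficiently late pair $(q',c')$ satisfies
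$$q'(x_j-c_j-x')>0,\qquad q_j(x'-c'-x_j)>0$$
for all $j$. This proves the claim.

*Step 2: iteration.* Suppose that an admissible system indexed by $Q_k$ has been constructed. Choose $\eta_k>0$ so that its inequalities (9) persist when the points $x_i$ and the functionals $q_i$ are moved by at most $\eta_k$. We also require $\eta_0\le\frac18$ and $\eta_k\le\eta_{k-1}/2$.

Add the indices $\alpha\in Q_{k+1}\setminus Q_k$ one at a time, applying Step 1 to the index $\alpha^k$, so that
$$\|x_\alpha-x_{\alpha^k}\|\le\eta_k/2,\qquad\|q_\alpha-q_{\alpha^k}\|\le\eta_k/2.$$
We arrange that the $j$-th vector $c_\alpha$ added in the whole process is within $1/j$ of $d_{n_j}$, where $n_j\to\infty$. Then $(c_\alpha)_{\alpha\in Q}$, in this enumeration, is weakly null.

For $\alpha\in\Delta$ define $x_\alpha=\lim_kx_{\alpha^k}$ and $q_\alpha=\lim_kq_{\alpha^k}$. These limits are within $\eta_k$ of their $k$-th terms. So both maps are continuous, and (i) holds.

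If $\alpha\ne\beta$, the choice of $\eta_k$ gives $q_\alpha(x_\beta-c_{\beta^k}-x_\alpha)>0$ for all large $k$. Therefore, for $\alpha\neq\beta$,
$$q_\alpha(x_\beta-x_\alpha)>0,\qquad\text{and}\qquad q_\alpha(x_\beta-c_\beta-x_\alpha)>0\ \text{ if }\beta\in Q.\tag{11}$$

*Step 3: the set $K$.* Let
$$W=\{x_\alpha:\alpha\in\Delta\}\cup\{x_\beta-c_\beta:\beta\in Q\}.$$
The first set is norm compact and $(c_\beta)$ is weakly null. Hence $W$ is weakly sequentially compact, and so weakly compact. By Krein's theorem, $K=\overline{\operatorname{co}}\,W$ is weakly compact.

The minimizers of $q_\alpha$ on $K$ form a weakly compact face. Its extreme points belong to $W$ by Milman's theorem. Now (ii) follows from (11) and from $q_\alpha(c_\alpha)=0$ for $\alpha\in Q$. □

**Proposition 4.5.** *If $C$ contains a weakly null sequence of unit vectors, every analytic set $S\subseteq[0,1]$ is realized by a convex family. The family can be chosen so that, for some $v_0\in\mathbb B$,*
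$$S=\{t\in[0,1]:t^2v_0\in\operatorname{cl}\operatorname{Min}A_t\}.\tag{12}$$

**Proof.** Since $\Delta\setminus Q$ is homeomorphic to $\mathbb N^{\mathbb N}$, the set $S$ is the projection of a relatively closed set $F\subseteq[0,1]\times(\Delta\setminus Q)$. Let $\overline F$ be its closure in $[0,1]\times\Delta$, and put
$$P=([0,1]\times\{\mathbf 0\})\cup\bigcup_{j\ge0}\{(t,0^j1\alpha):(t,\alpha)\in\overline F\},$$
where $0^j1\alpha$ denotes concatenation. The set $P$ is compact. If $t\notin S$, its section $P_t$ is contained in $Q$. If $t\in S$, then $P_t\setminus Q$ accumulates at $\mathbf 0$.

With the objects of Lemma 4.4, define
$$\mathcal K=\{(t,k_0+sv):-1\le t\le2,\ k_0\in K,\ t^2\le s\le4\},$$
$$\theta(t,k)=\min_{(\tau,\alpha)\in P}\big[q_\alpha(k-x_\alpha)-2\tau t+\tau^2\big].$$
The set $\mathcal K$ is convex and weakly compact, and $K_t\subseteq2\mathbb B$. The function $\theta$ is concave and weakly upper semicontinuous. For $k=k_0+sv$ as above, the expression in brackets equals
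$$q_\alpha(k_0-x_\alpha)+(s-t^2)+(t-\tau)^2.\tag{13}$$
All three terms are nonnegative, so $\theta\ge0$ on $\mathcal K$.

Since $\{q_\alpha:\alpha\in\Delta\}$ is norm compact, $\sup_\alpha q_\alpha(d_n)\to0$. A normalized weakly null sequence has a basic subsequence [1, §1.5]. We may therefore assume that $(d_n)$ is basic and that $\sum_nq_\alpha(d_n)\le\frac12$ for all $\alpha$. Define $\mathcal A$ by (8) with $R=3$.

We check that $\mathcal A$ is closed. Let $(t_j,k_j-\xi_j)\to(t,y)$, with notation as in (8). Along a subsequence, $k_j\rightharpoonup k\in K_t$ and $\xi_j\rightharpoonup\xi=k-y$. Then $\|\xi\|\le3$, and $\xi$ belongs to the closed span of $(d_n)$. Its coefficients lie between $0$ and $\limsup_j\theta(t_j,k_j)\le\theta(t,k)$. Hence $(t,y)\in\mathcal A$.

Let $t\in S$ and $\alpha\in P_t\setminus Q$. The point $y=x_\alpha+t^2v$ is the only minimizer of $q_\alpha$ on $K_t$, so $y\in\operatorname{Min}K_t$. Moreover $\theta(t,k)\le q_\alpha(k-y)$ on $K_t$. By Lemma 4.1(b), $y\in\operatorname{Min}A_t$. Letting $\alpha\to\mathbf 0$, we get $t^2v\in\operatorname{cl}\operatorname{Min}A_t$.

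Let $t\in[0,1]\setminus S$ and $k-\xi\in\operatorname{Min}A_t$. If $\|\xi\|=3$, then $\|k-\xi\|\ge1$. Otherwise $\theta(t,k)=0$, $\xi=0$ and $k\in\operatorname{Min}K_t$, by Lemma 4.1(a). By (13) and Lemma 4.4(ii),
$$k=x_\alpha-\lambda c_\alpha+t^2v\quad\text{for some }\alpha\in P_t\subseteq Q,\ \lambda\in[0,1].$$
Minimality forces $\lambda=1$, so $\|k\|\ge\frac34$.

The family with sections $4A_t$ and the vector $v_0=4v$ have the required properties. □

The remaining constructions use a convex encoding of the representation (3). Let $\sigma i$ denote the sequence $\sigma$ followed by $i$, and put
$$Z=\Big\{z\in\ell^1_+(\mathbb N^{<\mathbb N}):z_\emptyset\le1,\ \ z_\sigma=2\sum_iz_{\sigma i}\ \text{ for all }\sigma\Big\}.$$
This set is closed and convex. On it, $\|z\|_1=2z_\emptyset$ and $z_\sigma\le1$.

**Lemma 4.6.** *Let $N\subseteq[0,1]^d$ be analytic. There is a lower semicontinuous convex function $\varphi$ on $\mathbb R^d\times Z$ such that:*

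(i) *$|\omega|^2\le\varphi(\omega,z)\le|\omega|^2+1$ and $\varphi(\omega,0)=|\omega|^2$;*

(ii) *if $\omega\notin N$ and $z\ne0$, then $\varphi(\omega,z)>|\omega|^2$;*

(iii) *if $\omega\in N$, there is $\zeta\in Z$ with $\zeta_\emptyset=1$ such that $\varphi(\omega,z+\lambda\zeta)=\varphi(\omega,z)$ whenever $z\in Z$ and $0\le\lambda\le1-z_\emptyset$.*

**Proof.** Take $F_\sigma$ as in (3), put $\psi_\sigma=\min\{1,d(\cdot,F_\sigma)^2\}$, and define
$$\varphi(\omega,z)=|\omega|^2+\sup_\sigma\ \sup_{\omega'\in\mathbb R^d}\big[z_\sigma\psi_\sigma(\omega')-|\omega-\omega'|^2\big].$$
Expanding the square shows that $\varphi$ is a supremum of continuous affine functions. Property (i) is immediate.

If $z\ne0$, the equations defining $Z$ give $\beta\in\mathbb N^{\mathbb N}$ with $z_{\beta|k}>0$ for all $k$. If $\omega\notin N$, then $\omega\notin F_{\beta|k}$ for some $k$. Taking $\sigma=\beta|k$ and $\omega'=\omega$ proves (ii).

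If $\omega\in N$, choose $\beta$ with $\omega\in F_{\beta|k}$ for all $k$. Put $\zeta_{\beta|k}=2^{-k}$, and $\zeta_\sigma=0$ for the other $\sigma$. For $\sigma=\beta|k$ the inner supremum is zero for every value $z_\sigma\in[0,1]$. The other coordinates of $z$ are unchanged by adding $\lambda\zeta$. This proves (iii). □

**Proposition 4.7.** *Suppose that $C\cap\mathbb B$ is not weakly compact and that $C$ contains no weakly null sequence of unit vectors. Then every analytic set $S\subseteq[0,1]$ is realized by a convex family.*

**Proof.** The cone contains a bounded sequence without weakly convergent subsequences. Let $Y_0$ be its closed span. For subsets of $Y_0$, the cones $C$ and $C\cap Y_0$ give the same minimal points. So we may assume that $Y$ is separable. There is then $p_0\in Y^*$ which is strictly positive on $C\setminus\{0\}$: take $\sum2^{-n}p_n$, where $(p_n)$ is weak* dense in $\{q\in C^*:\|q\|\le1\}$.

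We next use an argument from the theory of bases of cones (compare [6]). Let $B_0=\{c\in C:p_0(c)=1\}$. If $B_0$ is unbounded, put $p=p_0$. Otherwise $B_0$ is bounded, closed, convex and not weakly compact. By James' theorem some $r\in Y^*$ does not attain its infimum on $B_0$, and we put $p=r-(\inf_{B_0}r)p_0$.

In both cases $p$ is strictly positive on $C\setminus\{0\}$, and $p(u_n)\to0$ for some unit vectors $u_n\in C$. A weakly convergent subsequence of $(u_n)$ would have its limit in $C\cap\ker p=\{0\}$, which is excluded. Lemma 2.7(a) gives an $\ell_+$-sequence in $C$ along which $p$ tends to zero.

Split this sequence into two infinite parts: a subsequence $(d_n)$ with $\sum p(d_n)\le\frac12$, and the rest, indexed as $(c_\sigma)_{\sigma\in\mathbb N^{<\mathbb N}}$. Write $Jz=\sum z_\sigma c_\sigma$. Choose $v$ with $p(v)=1$, and let $\varphi$ be given by Lemma 4.6 for $N=S$. Put
$$\mathcal K=\big\{\big(t,(s+p(Jz))v-Jz\big):-1\le t\le2,\ z\in Z,\ z_\emptyset=1,\ \varphi(t,z)\le s\le5\big\}$$
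and $\theta(t,k)=p(k)-t^2$. The set $\mathcal K$ is bounded and convex, with nonempty sections over $[-1,2]$. Since $p(k)=s$, the function $\theta$ is concave and nonnegative on $\mathcal K$. Choose $\rho>0$ with $K_t\subseteq\rho\mathbb B$ for all $t$, and define $\mathcal A$ by (8) with $R=3\rho$.

We check that $\mathcal A$ is closed. The coefficients $a=(a_n)$ in (8) belong to $\ell^1_+$, since $\sum a_n=g(\xi)$. Given a convergent sequence in $\mathcal A$, pass to a subsequence along which $s_j$ and $p(Jz^j)$ converge. Then $Jz^j+\xi_j$ converges. By Lemma 2.7(b), $(z^j,a^j)$ converges in $\ell^1$. All the constraints pass to the limit.

If $t\in S$, take $z=\zeta$ from Lemma 4.6(iii) and $s=t^2$. The resulting point $y$ minimizes the strictly positive functional $p$ on $K_t$, so $y\in\operatorname{Min}K_t$. Also $\theta(t,k)=p(k-y)$. By Lemma 4.1(b), $y\in\operatorname{Min}A_t$, and $\|y\|\le\rho$.

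If $t\in[0,1]\setminus S$, then $\theta(t,\cdot)>0$ on $K_t$ by Lemma 4.6(ii). By Lemma 4.1(a), every point of $\operatorname{Min}A_t$ has norm at least $2\rho$. Dividing the sections by $\rho$ completes the proof. □

One more real variable allows us to pass from analytic sets to $\mathbf\Sigma^1_2$ sets.

**Proposition 4.8.** *Let $E\subseteq C\setminus\{0\}$ be an improvement set. Suppose that there are $e\in E$, an $\ell_+$-sequence in $C$, and $w_1,w_2\in Y$ such that, for all $b_1,b_2\in\mathbb R$, $\lambda\ge0$ and $z\in\ell^1_+$,*
$$b_1w_1+b_2w_2\le\lambda e+Jz\quad\Longrightarrow\quad b_1\le0,\ b_2\le0.\tag{14}$$
*Then every $\mathbf\Sigma^1_2$ set $S\subseteq[0,1]$ is realized for $E$ by a convex family.*

**Proof.** Condition (14) is unchanged when $w_1$, $w_2$ or the sequence are multiplied by positive constants. We may therefore assume that
$$\|w_1\|+6\|w_2\|\le1,\qquad\|g\|\le\tfrac16,\qquad|g(e)|\le\tfrac12.$$
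Index the sequence by $\mathbb N^{<\mathbb N}$. Let $S$ be the projection of a coanalytic set $G\subseteq[0,1]^2$, and apply Lemma 4.6 to $N=[0,1]^2\setminus G$. Let $\mathcal A$ consist of the points
$$\big(t,\,-uw_1+sw_2-2z_\emptyset e-Jz\big)$$
with
$$t\in[-1,2],\quad u\in[0,1],\quad z\in Z,\quad\varphi((t,u),z)\le s\le6.\tag{15}$$
This set is bounded and convex, with nonempty sections over $[-1,2]$. It is closed by Lemma 2.7(b), because $u,s,z_\emptyset$ range in compact intervals.

Let $(t,u)\in G$ and $y=-uw_1+(t^2+u^2)w_2\in A_t$. Suppose that a point of $A_t$ with parameters $u',s',z$ lies below $y$. Then (14) gives $u'\ge u$ and $s'\le t^2+u^2$. Hence
$$t^2+u^2\le t^2+u'^2\le\varphi((t,u'),z)\le s'\le t^2+u^2.$$
So $u'=u$, $s'=t^2+u^2$, and $z=0$ by Lemma 4.6(ii). Thus $y\in\operatorname{Min}A_t\subseteq O^E(A_t)$, and $\|y\|\le1$.

Let $t\in[0,1]\setminus S$. Then $(t,u)\in N$ for every $u\in[0,1]$. If a point of $A_t$ has $z_\emptyset\le\frac12$, Lemma 4.6(iii) allows us to replace $z$ by $z+\zeta/2$. This decreases the point by $e+J\zeta/2\in E$. Therefore every $E$-optimal point has $z_\emptyset>\frac12$. For such a point,
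$$g(2z_\emptyset e+Jz)=2z_\emptyset(g(e)+1)>\tfrac12.$$
Hence $\|2z_\emptyset e+Jz\|>3$, and the point has norm greater than $2$. □

## 5. Stability and measurability of E-optimal points

**Theorem 5.1.** *Let $C\ne\{0\}$ be a closed convex pointed cone in a Banach space $Y$. The following are equivalent:*

(a) *$C$ has a weakly compact base;*

(b) *$\operatorname{Min}A\subseteq\liminf\operatorname{Min}A_n$ whenever $A_n,A$ are nonempty bounded closed convex sets and $h(A_n,A)\to0$;*

(c) *there are improvement sets $E_\delta$ such that $M(\delta,A')=O^{E_\delta}(A')$ is a convergent approximation method;*

(d) *some convergent approximation method exists;*

(e) *the hitting sets of every convex family are Borel.*

*If these conditions hold, all hitting sets are open in $[0,1]$. If they fail, every analytic subset of $[0,1]$ is realized by a convex family.*

*If $Y$ is reflexive, the conditions hold if and only if $C\setminus\{0\}$ is w-closely supported. In that setting the equivalence remains true when (2) is replaced by Kuratowski–Painlevé convergence to $\operatorname{cl}\operatorname{Min}A$.*

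**Proof.** Assume (a). If $A$ is bounded, closed and convex, then $A+C$ is closed, because $C\cap\mathbb B$ is weakly compact. Being convex, it is weakly closed. Also $h(A_n+C,A+C)\le h(A_n,A)$. Proposition 3.2 therefore gives (b), and it gives (c) for both kinds of convergence.

Clearly (c) implies (d). By (1), condition (b) implies that the hitting sets are open, which gives (e).

Assume that (a) fails. By Lemma 2.5, either Proposition 4.5 or Proposition 4.7 applies. So every analytic set is realized. Choose a family realizing a non-Borel analytic set $S$. Then (e) fails.

Suppose that $M$ is a convergent method. Put
$$M_n(t)=M\big((L+1)/n,\ A_{\lfloor nt\rfloor/n}\big),$$
with $L$ as in (1). Each function $t\mapsto d(0,M_n(t))$ is a step function with values in $[0,\infty]$. Hence
$$S=\{t\in[0,1]:\lim_nd(0,M_n(t))\le1\}$$
is Borel, a contradiction. Thus (d) fails, and the five conditions are equivalent.

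Let $Y$ be reflexive. The first additional assertion is Lemma 2.5. If (a) fails, Proposition 4.5 applies, and we may take a family satisfying (12). If $M_n(t)$ converged to $\operatorname{cl}\operatorname{Min}A_t$ for every $t$, then
$$S=\{t\in[0,1]:d(t^2v_0,M_n(t))\to0\}$$
would again be Borel. □

**Remark 5.2.** Let $Y$ be reflexive, let $\mathcal A$ be a convex family, and let $t_n\to t$ in $[0,1]$. Take the identity as objective on the sets $A_{t_n}$ and $A_t$, and take $E=C\setminus\{0\}$. The epigraphs converge in the Hausdorff metric, hence in the sense of Mosco. The recession assumptions of [23, Proposition 5.12] hold by boundedness, the connection assumption by convexity, and the domination property by weak compactness. The examples above therefore satisfy every assumption of that proposition except that $E$ be w-closely supported.

The next result concerns stronger notions of convergence of the data.

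**Corollary 5.3.** *If $C$ has no weakly compact base, there is a convex family with the following property. Let $\mathcal M$ be any class of closed subsets of $Y$ containing the sets $A_t$, $t\in[0,1]$. Let $\varrho$ be a complete separable metric on $\mathcal M$ whose convergence implies Kuratowski–Painlevé convergence. Then there are $t_n,t\in[0,1]$ with*
$$\varrho(A_{t_n},A_t)\to0,\qquad\operatorname{Min}A_t\not\subseteq\liminf\operatorname{Min}A_{t_n}.$$

**Proof.** Take a family realizing a non-Borel set $S$. By (1) and the uniqueness of limits, $T=\{(t,A_t):t\in[0,1]\}$ is closed in $[0,1]\times\mathcal M$. So $T$ is Polish. If no such sequence existed, the set
$$\{(t,A_t)\in T:d(0,\operatorname{Min}A_t)<2\}$$
would be open in $T$. Its image under the injective continuous projection on $[0,1]$ is $S$. This contradicts the Lusin–Souslin theorem. □

We now turn to Banach lattices, ordered by their positive cones.

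**Theorem 5.4.** *Let $Y$ be a nonreflexive Banach lattice. Assume one of the following:*

(i) *$E=C\setminus\{0\}$;*

(ii) *the norm of $Y$ is order continuous, and $E$ is any improvement set contained in $C$.*

*Then every $\mathbf\Sigma^1_2$ subset of $[0,1]$ is realized for $E$ by a convex family.*

**Proof.** A nonreflexive Banach lattice contains a sequence $(e_n)$ of pairwise disjoint positive vectors equivalent to the unit vector basis of $\ell^1$ or of $c_0$ [18, §2.4]. In the first case put $c_n=e_{2n-1}$. In the second put $c_n=e_1+e_3+\dots+e_{2n-1}$, which corresponds to the summing basis of $c_0$. In both cases $(c_n)$ is an $\ell_+$-sequence in $C$.

We choose $e\in E$ and disjoint positive vectors $w_1,w_2$ in the closed span of $(e_{2n})$, such that
$$w_i\not\le\lambda e\qquad(\lambda\ge0,\ i=1,2).\tag{16}$$
In case (i), take $e=e_1$, $w_1=e_2$ and $w_2=e_4$.

In case (ii), take any $e\in E$. By order continuity, order bounded disjoint sequences converge to zero in norm [18, §2.4]. Hence, for each $\lambda$, only finitely many $e_n$ lie below $\lambda e$. Choose distinct even indices $n_k$ with $e_{n_k}\not\le4^ke$, and put
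$$w_1=\sum_{k\text{ odd}}2^{-k}e_{n_k},\qquad w_2=\sum_{k\text{ even}}2^{-k}e_{n_k}.$$
If $w_i\le\lambda e$, then $e_{n_k}\le2^k\lambda e$ for infinitely many $k$, which is impossible. So (16) holds.

Suppose that $b_1w_1+b_2w_2\le\lambda e+Jz$ with $b_1>0$. The positive vector $y=Jz+|b_2|w_2$ is disjoint from $w_1$, and $b_1w_1\le\lambda e+y$. Therefore
$$b_1w_1\le(b_1w_1)\wedge\lambda e+(b_1w_1)\wedge y\le\lambda e,$$
contrary to (16). The case $b_2>0$ is symmetric. Thus (14) holds, and Proposition 4.8 applies. □

**Remark 5.5.** In a reflexive space, every weakly closed improvement set has open hitting sets; compare [23, Proposition 4.5]. Indeed, suppose that $t_n\to t$, $a_n\to a$ and $a_n-e_n\in A_{t_n}$ with $e_n\in E$. A weak cluster point $e\in E$ of $(e_n)$ then satisfies $a-e\in A_t$. Theorem 5.4(ii) shows that in $\ell^1$, $L^1[0,1]$ and $c_0$ no improvement set contained in $C$ has even Borel hitting sets for all convex families.

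**Corollary 5.6.** *Let $Y\neq\{0\}$ be a separable Banach lattice. The hitting sets of convex families in $Y$ are:*

(a) *open, if $Y$ is finite dimensional;*

(b) *exactly the analytic subsets of $[0,1]$, if $Y$ is reflexive and infinite dimensional;*

(c) *exactly the $\mathbf\Sigma^1_2$ subsets of $[0,1]$, if $Y$ is not reflexive.*

**Proof.** Part (a) follows from Lemma 2.5 and Theorem 5.1.

In case (b), $C$ contains a sequence of pairwise disjoint unit vectors. It is basic, hence weakly null by reflexivity. By Proposition 4.5, every analytic set occurs. Conversely, let $p$ be strictly positive on $C\setminus\{0\}$. The pairs $(t,y)\in\mathcal A$ with $y\notin\operatorname{Min}A_t$ form the union of the weakly compact sets
$$\{(t,y)\in\mathcal A:\exists y'\in A_t,\ y'\le y,\ p(y-y')\ge1/k\},\qquad k\ge1.$$
So the graph of $t\mapsto\operatorname{Min}A_t$ is a $G_\delta$ set, and its hitting sets are analytic.

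In case (c), every $\mathbf\Sigma^1_2$ set occurs by Theorem 5.4. Conversely, for any Borel set $E$, the pairs $(t,y)\in\mathcal A$ with $y\notin O^E(A_t)$ form the projection of a Borel set. So the graph of $t\mapsto O^E(A_t)$ is coanalytic, and its hitting sets are $\mathbf\Sigma^1_2$. □

**Corollary 5.7.** *Let $Y$ and $E$ be as in Theorem 5.4, with $Y$ separable and $E$ Borel. The following are equivalent:*

(a) *for every convex family, the function $t\mapsto d(0,O^E(A_t))$ is Lebesgue measurable on $[0,1]$;*

(b) *every $\mathbf\Sigma^1_2$ subset of $[0,1]$ is Lebesgue measurable.*

*In particular, if ZFC is consistent, statement (a) for the minimal points in $\ell^1$, $L^1[0,1]$, $c_0$ or $C[0,1]$ can be neither proved nor refuted in ZFC.*

**Proof.** Theorem 5.4 shows that (a) implies (b). The strict sublevel sets of the function in (a) are hitting sets, so they are $\mathbf\Sigma^1_2$ by the previous proof. Hence (b) implies (a). Statement (b) is false under the axiom of constructibility [13, Chapter 25]. It is true under Martin's axiom together with the negation of the continuum hypothesis [17]. □

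In $c_0$, even uniqueness of the minimal point does not restore Borel measurability.

**Proposition 5.8.** *There is a convex family in $c_0$ such that $A_t$ has exactly one minimal point for each $t\in[0,1]$, and this point is not a Borel function of $t$.*

**Proof.** Identify the lattice $c_0$ with $\mathbb R^2\times c_0\times c_0$, and define $J$ by the summing basis of $c_0$. Given a coanalytic set $G\subseteq[0,1]^2$, apply Lemma 4.6 to its complement. Let $\mathcal A$ consist of the points
$$\big(t,(-u,\,s,\,-Jz,\,-a)\big),$$
where (15) holds, $a\in c_0$ and $0\le a_n\le z_\emptyset$ for all $n$. This is a convex family, by Lemma 2.7(b).

A point with $z\ne0$ is not minimal, since some $a_n$ can be increased. A point with $z=0$ is not minimal if $s>t^2+u^2$. By Lemma 4.6(iii), it is not minimal if $(t,u)\in[0,1]^2\setminus G$. The remaining points are minimal, by the argument of Proposition 4.8. Thus, for $t\in[0,1]$,
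$$\operatorname{Min}A_t=\{(-u,\,t^2+u^2,\,0,\,0):(t,u)\in G\}.$$

Let $S$ be a non-Borel analytic set, written as the projection of a Borel set $F\subseteq[0,1]\times\,]0,1]$. By Kondô's theorem, the coanalytic set $F\cup(([0,1]\setminus S)\times\{0\})$ contains the coanalytic graph $G$ of a function $u:[0,1]\to[0,1]$. Since $u(t)>0$ exactly when $t\in S$, this function is not Borel. □

**Remark 5.9.** Theorem 5.1 covers all closed convex pointed cones, whereas the exact classification in Corollary 5.6 is proved only for lattices. For a general cone such that $C\cap\mathbb B$ is not weakly compact, condition (14) is sufficient for all $\mathbf\Sigma^1_2$ sets to occur. We have not characterized the cones for which they do.
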